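# A sharp comparison theorem for data augmentation algorithms with many latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2016) proved that one data augmentation (DA) chain is at least as good as another, in asymptotic variance and in operator norm, when its latent variable is a garbling of the other's. Their hypothesis survives a change of target and the passage to $n$ conditionally independent latent variables. We determine when such a universal ordering holds, and how badly it can fail. Both answers involve one number $\Delta\ge0$, computed from a single latent variable. Assume that the reference chain is Harris ergodic. If $\Delta=0$, which is the "less noisy" condition of information theory and is strictly weaker than garbling, then both orderings hold for all $n$ and all targets. If $\Delta>0$, then there are targets for which the reference chain has a spectral gap bounded away from zero while its competitor has an exponentially narrow bottleneck. If, in addition, each latent variable depends on a finite-valued quantity, or the competitor's latent distributions have bounded Kullback–Leibler divergences, then the worst-case ratios of spectral gaps and of asymptotic variances both equal $\exp\{n\Delta+o(n)\}$. We give applications to centering in a normal hierarchical model and to samplers for the Ising model.

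**MSC 2020 subject classifications:** Primary 60J22; secondary 62B15, 62F15.

**Keywords and phrases:** Asymptotic variance, data augmentation algorithm, Hellinger integral, less noisy order, spectral gap.

**Contents**

1. Introduction
2. A sharp comparison theorem
3. Comparing two samplers for the Ising model

## 1. Introduction

Let $f_X$ be a density on $\mathsf X$ from which direct sampling is impractical, and let $f(x,y)$ be a joint density with $x$-marginal $f_X$. The data augmentation (DA) algorithm of Tanner and Wong (1987) updates $x$ by drawing a latent variable from $f_{Y|X}$ and then a new state from $f_{X|Y}$. Its Markov transition density is

$$k(x'\,|\,x)=\int f_{X|Y}(x'\,|\,y)\,f_{Y|X}(y\,|\,x)\,dy .$$

A second joint density $\tilde f$ with the same $x$-marginal gives a competitor $\tilde k$, and one would like to know which chain is better.

The classical answers are the collapsing theorem of Liu et al. (1994) and the theory of sandwich algorithms (Hobert and Marchev, 2008; Khare and Hobert, 2011). Choi and Hobert (2016) (hereafter, C&H) brought these together. They assume that a Markov transition function $R$ satisfies

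$$\tilde f_{X|Y}(x\,|\,y)=\int f_{X|Y}(x\,|\,y')\,R(y,dy'),\qquad \int_y R(y,dy')\,\tilde f_Y(y)\,dy=f_Y(y')\,dy' . \tag{1.1}$$

For Harris ergodic chains, their Theorem 2.1 concludes that no function has a larger asymptotic variance under $\tilde k$ than under $k$. It also gives $\|\tilde K\|\le\gamma^2\|K\|$ for the Markov operators, where $\gamma\le1$ is the maximal correlation of the two latent variables when they are linked by $R$. Roy et al. (2024) survey the subject. In related work, Andrieu et al. (2023) turn a given ordering of Dirichlet forms into subgeometric convergence bounds, and Mak and Hobert (2026) show that blocked and collapsed samplers inherit a spectral gap from the full Gibbs sampler.

Condition (1.1) says that the second latent variable is a garbling of the first, in the sense of Blackwell (1953). This is a property of the conditional densities $w=f_{Y|X}$ and $\tilde w=\tilde f_{Y|X}$, which we call *augmentation schemes*. C&H's ordering therefore persists when the target is reweighted, for instance by a change of prior. It also persists when each scheme is used $n$ times, as in the many models that have one latent variable per observation. Two questions arise. Which pairs of schemes are ordered in this universal way? For the other pairs, what is the best comparison that remains true?

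Here is an overview of our answers. For a distribution $p$ on $\mathsf X$, write $pw(y)=\int w(y\,|\,x)\,p(dx)$, and put

$$\Delta=\sup_{p,\,q,\ 0<s<1}\ \log\frac{\int(pw)^{1-s}(qw)^s}{\int(p\tilde w)^{1-s}(q\tilde w)^s}.$$

Assume that $k$ is Harris ergodic. We show that the universal ordering holds if and only if $\Delta=0$. There is no intermediate behavior: when $\Delta>0$, some targets make the first sampler fast, uniformly in $n$, and the second exponentially slow. Finally, suppose that $\mathsf X$ is finite or that $\tilde w$ has bounded Kullback–Leibler divergences. Then

$$1-\|\tilde K\|\ \ge\ e^{-n\Delta-o(n)}\,(1-\|K\|)$$

uniformly over all targets, a matching bound holds for asymptotic variances, and $\Delta$ cannot be replaced by a smaller number. No relation between the two schemes is assumed here.

Part of this picture comes from information theory. The condition $\Delta=0$ is the *less noisy* order of Körner and Marton (1977). Makur and Polyanskiy (2018) characterized that order through $\chi^2$-divergences and connected it with Dirichlet forms, and Makur (2019) extended the characterization to operator convex divergences. The order is also known to be stable under products (see Polyanskiy and Wu, 2017). The sufficiency of $\Delta=0$ is a translation of these facts, and we include the short proof. To our knowledge, the exponential separation and the exact exponent are new. The construction for the former borrows from wiretap coding (Wyner, 1975; Csiszár and Körner, 1978). Hellinger integrals also govern Blackwell dominance between repeated two-state experiments (Mu et al., 2021), but there every repetition concerns the same state, whereas our $n$ coordinates may be arbitrarily dependent.

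Section 2 gives the background, five lemmas, the main theorem and a toy example. Section 3 orders two samplers by means of a pair of schemes for which (1.1) fails.

## 2. A sharp comparison theorem

### 2.1. Markov chain background

Let $f$ and $\tilde f$ be densities on $\mathsf X\times\mathsf Y$ and $\mathsf X\times\tilde{\mathsf Y}$ with respect to products of $\sigma$-finite measures, which we omit from integrals. Let $\pi_0$ be their common $x$-marginal distribution, and let $\mathcal P$ be the set of probability measures $p\ll\pi_0$. Throughout, a tilde marks the same object built from $\tilde w$ in place of $w$.

For finite measures $\alpha,\beta\ll\pi_0$ and $0<s<1$, put

$$H_s(\alpha,\beta)=\int(\alpha w)^{1-s}(\beta w)^s .$$

Formally, $\Delta$ is the least number such that $H_s(\alpha,\beta)\le e^\Delta\tilde H_s(\alpha,\beta)$ for all $\alpha,\beta,s$, and $\Delta=\infty$ if there is none. By homogeneity it suffices to consider $\alpha,\beta\in\mathcal P$. Taking $\alpha=\beta$ shows that $\Delta\ge0$. We also put

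$$D=\sup_{x,x'}\int\tilde w(y\,|\,x)\log\frac{\tilde w(y\,|\,x)}{\tilde w(y\,|\,x')},\qquad B=(D+1)e^D .$$

A *model of size $n$* consists of a parameter $\theta$ with target distribution $\pi$, together with $\mathsf X$-valued functions $X_1(\theta),\dots,X_n(\theta)$ whose laws lie in $\mathcal P$. For example, the $X_i$ could be coordinates or linear predictors. Given $\theta$, the components of $Y=(Y_1,\dots,Y_n)$ are independent, with $Y_i\sim w(\cdot\,|\,X_i)$. The DA operator is

$$Kh=\mathrm E\big[\mathrm E[h(\theta)\,|\,Y]\,\big|\,\theta\big].$$

It is a positive self-adjoint contraction. We write $\|K\|$ for its norm on the space $L_0^2(\pi)$ of mean-zero functions. When $n=1$ and $\theta=X_1\sim p$, we write $K_p$. Thus $k$ is the transition density of $K_{\pi_0}$.

The Dirichlet form and the spectral gap are

$$\mathcal E(h)=\langle h,(I-K)h\rangle=\mathrm E\,\mathrm{Var}(h\,|\,Y)=\inf_g\mathrm E\{h(\theta)-g(Y)\}^2, \tag{2.1}$$

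$$\mathrm{Gap}(K)=1-\|K\|=\inf_h\frac{\mathcal E(h)}{\mathrm{Var}\,h}.$$

We use three standard facts.

- **(F1)** $\|K\|$ is the squared maximal correlation of $\theta$ and $Y$ (Liu et al., 1994). It is therefore unchanged if $\theta$ is replaced by $(X_1,\dots,X_n)$.
- **(F2)** If $\pi=p_1\otimes\dots\otimes p_n$ on $\mathsf X^n$, then $K$ is the tensor product of the $K_{p_i}$, so $\mathrm{Gap}(K)=\min_i\mathrm{Gap}(K_{p_i})$.
- **(F3)** If $0<a\le dq/dp\le b$, then $\mathrm{Gap}(K_q)\ge(a/b)\,\mathrm{Gap}(K_p)$. This follows from the last expression in (2.1), as in Holley and Stroock (1987).

For $h\in L_0^2(\pi)$, let $\sigma_h^2(K)\in[0,\infty]$ be the limit of $m$ times the variance of the average of $h$ over $m$ stationary steps. For an ergodic chain, this is the variance in the central limit theorem whenever it is finite (Kipnis and Varadhan, 1986). It equals the integral of $(1+\lambda)/(1-\lambda)$ against the spectral measure of $h$. Hence $\sigma_h^2(K)\ge\|h\|^2$ and

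$$\sigma_h^2(K)+\|h\|^2=2\sup_g\{2\langle h,g\rangle-\mathcal E(g)\},\qquad \sup_{\|h\|=1}\sigma_h^2(K)=\frac{1+\|K\|}{1-\|K\|}. \tag{2.2}$$

Following Mira and Geyer (1999), we write $\tilde K\succeq_EK$ if $\sigma_h^2(\tilde K)\le\sigma_h^2(K)$ for all $h$.

The worst-case cost of replacing $w$ by $\tilde w$ can be measured by

$$\Lambda_n=\sup\frac{\mathrm{Gap}(K)}{\mathrm{Gap}(\tilde K)},\qquad V_n=\sup\frac{\sigma_h^2(\tilde K)}{\sigma_h^2(K)},\qquad C_n=\sup\frac{\mathcal E(h)}{\tilde{\mathcal E}(h)}.$$

The suprema run over all models of size $n$ and all $h\in L_0^2(\pi)$, omitting the ratios $0/0$ and $\infty/\infty$. From the definitions and (2.2),

$$\Lambda_n\le C_n,\qquad \Lambda_n/2\le V_n\le2C_n . \tag{2.3}$$

### 2.2. Preliminary lemmas

The first lemma is a form of the characterizations of Makur and Polyanskiy (2018) and Makur (2019).

**Lemma 2.1.** *We have $\Delta=0$ if and only if, for every $p\in\mathcal P$ and every bounded $h$,*

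$$\mathrm{Var}\,\mathrm E[h(X)\,|\,\tilde Y]\le\mathrm{Var}\,\mathrm E[h(X)\,|\,Y]\quad\text{when }X\sim p. \tag{2.4}$$

*Proof.* Suppose that $\Delta=0$. We may assume that $h$ has mean zero and $|h|\le1$. Let $m(Y)=\mathrm E[h\,|\,Y]$ and $q=(1+\epsilon h)p$. Then $qw=(1+\epsilon m)\,pw$, so

$$H_{1/2}(p,q)=\mathrm E\sqrt{1+\epsilon m}=1-\tfrac18\epsilon^2\,\mathrm Em^2+O(\epsilon^3).$$

Letting $\epsilon\to0$ in $H_{1/2}\le\tilde H_{1/2}$ gives (2.4).

Conversely, fix $p,q\in\mathcal P$ and $t>0$. Let $J$ equal $0$ or $1$ with odds $t:1$, and draw $X$ from $p$ or $q$ accordingly. With $h=\mathrm E[J\,|\,X]$,

$$\frac t{1+t}\int\frac{pw\cdot qw}{t\,pw+qw}=\mathrm E\,\mathrm{Var}(J\,|\,Y)=\mathrm{Var}\,J-\mathrm{Var}\,\mathrm E[h\,|\,Y].$$

By (2.4), the left side does not decrease when $w$ is replaced by $\tilde w$. The identity

$$a^{1-s}b^s=\frac1{\Gamma(s)\Gamma(1-s)}\int_0^\infty\frac{ab}{ta+b}\,t^{s-1}\,dt$$

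now gives $H_s\le\tilde H_s$. □

The next two lemmas will be used to build targets on which $K$ is fast.

**Lemma 2.2.** *If $k$ is Harris ergodic, then the set of $p$ with $\mathrm{Gap}(K_p)>0$ is dense in $\mathcal P$ in total variation.*

*Proof.* For bounded $h$ and $g$, put $e(x)=\int\{h(x)-g(y)\}^2w(y\,|\,x)$. Call a set $S$ *good* if $\pi_0(S)>0$ and, for some $M<\infty$ and all such $h$ and $g$,

$$\inf_c\int_S(h-c)^2\,d\pi_0\le M\int_Se\,d\pi_0 .$$

By (2.1), this means that the chain with target $\pi_0(\cdot\,|\,S)$ has a positive gap.

We first find a good set. Let $\nu$ be the distribution with density $f_Y$. The set $E=\{(x,y):w(y\,|\,x)\ge f_Y(y)/2\}$ has positive $\pi_0\otimes\nu$ measure. By approximating $E$ with finite disjoint unions of rectangles, we find a rectangle $F\times G$ of positive measure of which $E$ fills more than three quarters. Then

$$S_0=\{x\in F:\ \nu(E_x\cap G)\ge\tfrac23\nu(G)\}$$

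has positive measure, where $E_x$ is the section of $E$ at $x$. For $x,x'\in S_0$ we have $\int\min\{w(y\,|\,x),w(y\,|\,x')\}\ge\nu(G)/6$, and so

$$\tfrac16\nu(G)\{h(x)-h(x')\}^2\le2e(x)+2e(x').$$

Integrating over $S_0\times S_0$ shows that $S_0$ is good.

Let $k(x,S)$ be the one-step transition probability, and put $S_j=S_{j-1}\cup\{x:k(x,S_{j-1})\ge1/j\}$. Consider a stationary step $X\to Y\to X'$, and write

$$h(X)-c=\{h(X)-g(Y)\}+\{g(Y)-h(X')\}+\{h(X')-c\}.$$

Squaring and integrating over the event $\{X\in S_j\setminus S_{j-1},\ X'\in S_{j-1}\}$ gives

$$\frac1j\int_{S_j\setminus S_{j-1}}(h-c)^2\,d\pi_0\le3\int_{S_j}e\,d\pi_0+3\int_{S_{j-1}}(h-c)^2\,d\pi_0 .$$

By induction, every $S_j$ is good. The chain cannot enter $\bigcup_jS_j$ from outside, so irreducibility gives $\pi_0(S_j)\to1$.

Finally, let $p\in\mathcal P$ and $\rho=dp/d\pi_0$. The densities proportional to $\min\{j,\max(\rho,1/j)\}\,1_{S_j}$ converge to $\rho$ in $L^1(\pi_0)$, and each gives a positive gap by (F3). □

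**Lemma 2.3.** *Let $\theta=(J,X_1,\dots,X_n)$, where $J$ takes finitely many values, and let $g_0,g_1\in(0,1]$. Suppose that, given $J$, the $X_i$ are independent and each has a law $p\in\mathcal P$ with $\mathrm{Gap}(K_p)\ge g_0$. Suppose also that $\mathcal E(\varphi)\ge g_1\mathrm{Var}\,\varphi$ for every function $\varphi$ of $J$. Then $\mathrm{Gap}(K)\ge g_0g_1/5$.*

*Proof.* Write $h=\varphi+r$ with $\varphi=\mathrm E[h\,|\,J]$. By (F2),

$$\mathcal E(h)\ge\mathrm E\,\mathrm{Var}(h\,|\,J,Y)\ge g_0\|r\|^2 .$$

Since $\sqrt{\mathcal E}$ is a seminorm dominated by $\|\cdot\|$, we have $\sqrt{\mathcal E(\varphi)}\le\sqrt{\mathcal E(h)}+\|r\|\le2\sqrt{\mathcal E(h)/g_0}$. Hence

$$\mathrm{Var}\,h=\mathrm{Var}\,\varphi+\|r\|^2\le\Big(\frac4{g_0g_1}+\frac1{g_0}\Big)\mathcal E(h).\qquad\square$$

The last two lemmas lead to the upper bound. For finite measures $\alpha,\beta\ll\pi$ in a model of size $n$, define

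$$\alpha w(y)=\int\prod_iw(y_i\,|\,X_i(\theta))\,\alpha(d\theta),\qquad\Omega(\alpha,\beta)=\int\min(\alpha w,\beta w).$$

We call $\Omega$ the *overlap*. Up to a factor of two, the Dirichlet form is a superposition of overlaps.

**Lemma 2.4.** *Let $h\in L^2(\pi)$, and let $\alpha_r$ and $\beta_t$ be the restrictions of $\pi$ to $\{h\le r\}$ and $\{h>t\}$. Then*

$$\tfrac12\mathcal E(h)\le\iint_{r<t}\Omega(\alpha_r,\beta_t)\,dr\,dt\le\mathcal E(h).$$

*Proof.* Let $F$ be a distribution function with mean $m$, variance $v$ and quantile function $F^{-1}$. Put

$$I=\iint_{r<t}\min\{F(r),1-F(t)\}\,dr\,dt .$$

For independent $U,U'\sim F$,

$$v=\mathrm E(U'-U)_+^2=2\iint_{r<t}F(r)\{1-F(t)\}\,dr\,dt\le2I .$$

On the other hand, for $r<t$ the integrand of $I$ is the length of the set of $u\in(0,\frac12)$ with $F^{-1}(u)\le r$ and $t<F^{-1}(1-u)$. Therefore

$$I=\frac12\int_0^{1/2}\{F^{-1}(1-u)-F^{-1}(u)\}^2\,du\le\int_0^1\{F^{-1}(u)-m\}^2\,du=v .$$

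Apply $v/2\le I\le v$ to the law of $h$ given $Y=y$, multiply by $\pi w(y)$, and integrate over $y$. □

Comparing overlaps one latent variable at a time can lose a constant factor beyond $e^\Delta$ at every step. To avoid this, we replace the minimum by a function that resembles it globally but is locally close to a Hellinger integrand. For $\ell>0$, let

$$\phi_\ell(a,b)=(a^{-1/\ell}+b^{-1/\ell})^{-\ell},$$

with $\phi_\ell(a,b)=0$ if $ab=0$. (Power means of this kind are familiar from bounds on Bayes errors; see Nielsen, 2014.) The function $\phi_\ell$ is increasing and homogeneous of degree one, and

$$2^{-\ell}\min(a,b)\le\phi_\ell(a,b)\le\min(a,b). \tag{2.5}$$

The derivative of $u\mapsto\log\phi_\ell(1,e^u)$ is $1/(1+e^{u/\ell})$, and its second derivative lies in $[-1/(4\ell),0]$. Put $s=s_\ell(a,b)=1/\{1+(b/a)^{1/\ell}\}$. For positive $a,b,P,Q$, Taylor's theorem gives

$$\exp\Big\{-\frac{\log^2(Q/P)}{8\ell}\Big\}\le\frac{\phi_\ell(aP,bQ)}{\phi_\ell(a,b)\,P^{1-s}Q^s}\le1 . \tag{2.6}$$

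Let $\kappa_\ell$ be the least constant such that, for all finite measures $\alpha,\beta\ll\pi_0$ on $\mathsf X$,

$$\int\phi_\ell(\alpha w,\beta w)\le\kappa_\ell\int\phi_\ell(\alpha\tilde w,\beta\tilde w). \tag{2.7}$$

**Lemma 2.5.**

*(i) If $D<\infty$ and $8\ell>B^2$, then $\kappa_\ell\le e^\Delta/(1-B/\sqrt{8\ell})$.*

*(ii) If $\mathsf X$ is finite, then $\limsup_{\ell\to\infty}\kappa_\ell\le e^\Delta$.*

*Proof.* (i) Write $\alpha=ap$ and $\beta=bq$ with $a,b>0$ and $p,q\in\mathcal P$. Put $s=s_\ell(a,b)$, $P=p\tilde w$, $Q=q\tilde w$ and $\lambda=\log(Q/P)$. By joint convexity, both Kullback–Leibler divergences between $P$ and $Q$ are at most $D$. Since $\lambda_+\le e^{\lambda-1}$,

$$\int|\lambda|P=-\int\lambda P+2\int\lambda_+P\le D+1,$$

and likewise $\int|\lambda|Q\le D+1$. Jensen's inequality gives $\tilde H_s(p,q)\ge e^{-D}$. As $P^{1-s}Q^s\le(1-s)P+sQ$, it follows that

$$\int|\lambda|\,P^{1-s}Q^s\le B\,\tilde H_s(p,q).$$

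Now use (2.6) and the inequality $e^{-u}\ge1-\sqrt u$ to obtain

$$\int\phi_\ell(\alpha\tilde w,\beta\tilde w)\ge\phi_\ell(a,b)\,\tilde H_s(p,q)\Big(1-\frac B{\sqrt{8\ell}}\Big),\qquad\int\phi_\ell(\alpha w,\beta w)\le\phi_\ell(a,b)\,H_s(p,q).$$

The definition of $\Delta$ completes the proof of (i).

(ii) Suppose that the claim fails. After rescaling, there are $\kappa>e^\Delta$ and a sequence of triples $(\ell,\alpha,\beta)$ with $\ell\to\infty$ such that

$$\int\phi_\ell(\alpha w,\beta w)=1,\qquad\int\phi_\ell(\alpha\tilde w,\beta\tilde w)\le1/\kappa . \tag{2.8}$$

*Separating the scales.* Pass to a subsequence along which the support of $\alpha$ is constant and all ratios of its point masses converge in $[0,\infty]$. Group together points whose ratio has a finite, nonzero limit, and treat $\beta$ in the same way. Then, pointwise on $\mathsf X$,

$$\alpha=(1+o(1))\sum_ia_i\alpha_i,\qquad\beta=(1+o(1))\sum_jb_j\beta_j .$$

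Here the $\alpha_i$ and $\beta_j$ are finitely many fixed nonzero measures, while the positive scalars $a_i$ and $b_j$ vary along the sequence, with $a_i/a_{i+1}\to\infty$ and $b_j/b_{j+1}\to\infty$. We may also assume that

$$\phi_\ell(a_i,b_j)\to c_{ij}\in[0,\infty],\qquad s_\ell(a_i,b_j)\to s_{ij}\in[0,1].$$

Note that $c_{ij}$ is nonincreasing in each index and that $s_{ij}$ is nondecreasing in $j$.

Let $E_{ij}$ be the set of $y$ for which $i$ is the first index with $\alpha_iw(y)>0$ and $j$ is the first index with $\beta_jw(y)>0$. Outside these sets, $\phi_\ell(\alpha w,\beta w)$ vanishes. On $E_{ij}$, the functions $\alpha w/a_i$ and $\beta w/b_j$ converge to $\alpha_iw$ and $\beta_jw$, and are eventually bounded by $2\sum_{i'}\alpha_{i'}w$ and $2\sum_{j'}\beta_{j'}w$. By (2.6) and dominated convergence,

$$\frac1{\phi_\ell(a_i,b_j)}\int_{E_{ij}}\phi_\ell(\alpha w,\beta w)\ \to\ G_{ij}:=\int_{E_{ij}}(\alpha_iw)^{1-s_{ij}}(\beta_jw)^{s_{ij}} .$$

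The same holds with tildes. In view of (2.8), both $E_{ij}$ and $\tilde E_{ij}$ are null sets when $c_{ij}=\infty$. Call $(i,j)$ *active* if $0<c_{ij}<\infty$. Then

$$\sum_{\text{active}}c_{ij}G_{ij}=1,\qquad\sum_{\text{active}}c_{ij}\tilde G_{ij}\le1/\kappa . \tag{2.9}$$

Let $(i,j)$ be active. If $s_{ij}<1$, then $c_{i'j'}=\infty$ whenever $i'<i$ and $j'\le j$. Indeed, for each fixed $M$, we eventually have $\phi_\ell(a_{i'},b_{j'})\ge\phi_\ell(Ma_i,b_j)$, and by (2.6) the right side tends to $c_{ij}M^{1-s_{ij}}$. Similarly, if $s_{ij}>0$, then $c_{i'j'}=\infty$ whenever $i'\le i$ and $j'<j$.

*Active pairs with $0<s_{ij}<1$.* By the last paragraph, $E_{ij}$ agrees with $\{\alpha_iw>0,\ \beta_jw>0\}$ up to a null set, and the same is true with tildes. Hence

$$G_{ij}=H_{s_{ij}}(\alpha_i,\beta_j)\le e^\Delta\tilde H_{s_{ij}}(\alpha_i,\beta_j)=e^\Delta\tilde G_{ij}.$$

*Active pairs with $s_{ij}=0$.* Here $s_{ij'}=0$ for $j'\le j$, and $E_{i'j'}$ is null for $i'<i$ and $j'\le j$. So

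$$T_{ij}:=\sum_{j'\le j}G_{ij'}=\int_{\{(\beta_1+\dots+\beta_j)w>0\}}\alpha_iw=\lim_{s\downarrow0}H_s(\alpha_i,\beta_1+\dots+\beta_j).$$

The same holds with tildes, and therefore $T_{ij}\le e^\Delta\tilde T_{ij}$. For fixed $i$, the indices $j$ under consideration form an interval $j_0\le j\le j_1$, if there are any. For $j<j_0$ we have $c_{ij}=\infty$, so $G_{ij}=\tilde G_{ij}=0$. Summation by parts gives

$$\sum_{j=j_0}^{j_1}c_{ij}G_{ij}=c_{ij_1}T_{ij_1}+\sum_{j=j_0}^{j_1-1}(c_{ij}-c_{i,j+1})T_{ij}\le e^\Delta\sum_{j=j_0}^{j_1}c_{ij}\tilde G_{ij}.$$

Active pairs with $s_{ij}=1$ are handled by interchanging $\alpha$ and $\beta$. Adding the three cases and using (2.9) gives $1\le e^\Delta/\kappa$, a contradiction. □

### 2.3. The main result

**Theorem 2.1.** *Assume that $k$ is Harris ergodic.*

*(a) If $\Delta=0$, then $\tilde{\mathcal E}\ge\mathcal E$ in every model of every size. In particular, $\|\tilde K\|\le\|K\|$ and $\tilde K\succeq_EK$.*

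*(b) If $\Delta>0$, then there is a $c>0$ with the following property. For all large $n$, there are a target $\pi\ll\pi_0^{\otimes n}$ on $\mathsf X^n$ and a set $A$ with $\frac13\le\pi(A)\le\frac23$ such that*

$$\mathrm{Gap}(K)\ge c\qquad\text{and}\qquad\int_A\tilde K(x,A^c)\,\pi(dx)\le e^{-cn}.$$

*(c) We always have $\liminf_nn^{-1}\log\Lambda_n\ge\Delta$. If $\mathsf X$ is finite or $D<\infty$, then*

$$\lim_{n\to\infty}\frac{\log\Lambda_n}n=\lim_{n\to\infty}\frac{\log V_n}n=\lim_{n\to\infty}\frac{\log C_n}n=\Delta .$$

*If $D<\infty$, then $C_n\le2\exp\{n\Delta+2B^2n^{2/3}\}$ for every $n$.*

*Proof of (a).* Take $Y$ and $\tilde Y$ to be independent given $\theta$, and let $h$ be bounded. Fix $i$ and put

$$Z=(\tilde Y_1,\dots,\tilde Y_{i-1},Y_{i+1},\dots,Y_n). \tag{2.10}$$

Given $Z=z$, the law of $\theta$ is absolutely continuous with respect to $\pi$, so the law of $X_i$ lies in $\mathcal P$. Apply (2.4) to this law and to the function $\mathrm E[h\,|\,X_i,Z=z]$. Averaging over $z$ gives

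$$\mathrm E\,\mathrm{Var}(h\,|\,Z,\tilde Y_i)\ge\mathrm E\,\mathrm{Var}(h\,|\,Z,Y_i).$$

Chaining these inequalities for $i=1,\dots,n$ yields $\tilde{\mathcal E}(h)\ge\mathcal E(h)$. This extends to $L^2(\pi)$ by continuity. The two orderings follow from the definition of the gap and (2.2).

*Proof of (b).* By Lemma 2.1, inequality (2.4) fails for some $p$ and some bounded $h$. By (2.1), both of its sides are continuous in $p$ in total variation. So Lemma 2.2 allows us to assume that $\mathrm{Gap}(K_p)>0$. Center and rescale $h$ so that it has mean zero under $p$ and $|h|\le1$. With $m=\mathrm E[h\,|\,Y]$ and $\tilde m=\mathrm E[h\,|\,\tilde Y]$, we then have $\mathrm Em^2<\mathrm E\tilde m^2$.

For $0<\epsilon\le\frac12$, let $p_{\pm1}=(1\pm\epsilon h)p$. By (F3), the chains with targets $p$, $p_1$ and $p_{-1}$ all have gap at least $g_0=\mathrm{Gap}(K_p)/3$. Moreover $p_{\pm1}w=(1\pm\epsilon m)\,pw$, and

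$$I_{\pm1}:=\int p_{\pm1}w\,\log(1\pm\epsilon m)=\tfrac12\epsilon^2\,\mathrm Em^2+O(\epsilon^3).$$

Fix $\epsilon$ so small that there are numbers $r_1$ and $r_2$ with

$$\max(I_1,I_{-1})<r_1<r_2<\min(\tilde I_1,\tilde I_{-1}),$$

and put $N=\lceil e^{nr_1}\rceil$.

For a word $u\in\{-1,1\}^n$, let $\mathrm P_u$ and $\mathrm E_u$ refer to $X\sim p_{u_1}\otimes\dots\otimes p_{u_n}$. The likelihood ratio of $Y$ under this law, relative to $X\sim p^{\otimes n}$, is

$$L_u(y)=\prod_i\{1+\epsilon u_im(y_i)\}.$$

Under $\mathrm P_u$, $\log L_u$ is a sum of independent, uniformly bounded terms with means $I_{u_i}$, and similarly with tildes. By Hoeffding's (1963) inequality, there is a $c_1>0$ such that, for all $n$ and $u$,

$$\mathrm P_u(L_u>N)\le e^{-c_1n},\qquad\mathrm P_u(\tilde L_u\le e^{nr_2})\le e^{-c_1n}. \tag{2.11}$$

*The target.* For each $y$, the average of $L_u(y)$ over all words is one. So if $2N$ words are drawn independently and uniformly, then $\sum_j\sum_{l\ne j}\mathrm E_{u^j}L_{u^l}$ has mean $2N(2N-1)$. Fix an outcome for which this sum is at most $4N^2$. At least $N$ of the inner sums are at most $4N$. Keeping $N$ such words and relabeling, we obtain $u^1,\dots,u^N$ with

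$$\frac1N\sum_{l\ne j}\mathrm E_{u^j}L_{u^l}\le4,\qquad j=1,\dots,N. \tag{2.12}$$

Let $J=0$ with probability $\frac12$, and otherwise let $J$ be uniform on $\{1,\dots,N\}$. Draw $X$ from $p^{\otimes n}$ if $J=0$, and from $\bigotimes_ip_{u^j_i}$ if $J=j\ge1$. The target $\pi$ is the law of $X$.

*The first chain is fast.* By (F1), we may work with $\theta=(J,X)$. With $\bar L=N^{-1}\sum_lL_{u^l}$, we have $\mathrm P(J=0\,|\,Y)=1/(1+\bar L)$. By (2.11), (2.12) and Markov's inequality, $\mathrm P_{u^j}(\bar L\le17)\ge\frac12$ for every $j$ once $n$ is large. Let $J'$ be a copy of $J$ that is independent of $J$ given $Y$. Then $\mathrm P(J'=0\,|\,J=j)\ge\frac1{36}$ for all $j\ge1$. So, for any function $\varphi$ of $J$,

$$\mathcal E(\varphi)=\tfrac12\mathrm E\{\varphi(J)-\varphi(J')\}^2\ge\mathrm E\big[\{\varphi(J)-\varphi(0)\}^2\,1_{\{J'=0\}}\big]\ge\tfrac1{36}\mathrm{Var}\,\varphi .$$

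Lemma 2.3 gives $\mathrm{Gap}(K)\ge g_0/180$.

*The second chain is slow.* Let $S$ be the indicator of $\{J\ne0\}$, and let $T$ be the indicator of $\{\max_j\tilde L_{u^j}(\tilde Y)>e^{nr_2}\}$. Markov's inequality gives $\mathrm P(T=1\,|\,S=0)\le Ne^{-nr_2}$, and (2.11) gives $\mathrm P(T=0\,|\,S=1)\le e^{-c_1n}$. Hence $\mathrm P(T\ne S)\le e^{-c_2n}$ for some $c_2>0$ and all large $n$.

Let $A=\{x:\mathrm P(S=1\,|\,X=x)>\frac12\}$. Then $1_A(X)$ is the Bayes rule for guessing $S$ from $X$, while $T$ is a randomized rule for the same problem. So $\mathrm P(1_A(X)\ne S)\le e^{-c_2n}$, and $\pi(A)\to\frac12$. Finally, by (2.1),

$$\int_A\tilde K(x,A^c)\,\pi(dx)=\tilde{\mathcal E}(1_A)\le\mathrm P(1_A(X)\ne T)\le2e^{-c_2n}.$$

Any positive $c<\min(c_2,g_0/180)$ has the required property.

*Proof of (c).* The lower bound uses Chernoff's (1952) change of measure. Fix a real $\Delta'<\Delta$, and choose $p,q\in\mathcal P$ and $s$ with $H_s(p,q)>e^{\Delta'}\tilde H_s(p,q)$. By Hölder's inequality, both sides are continuous in $(p,q)$ in total variation. By Lemma 2.2, we may therefore assume that $K_p$ and $K_q$ have gaps at least $g_0>0$.

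Let $\nu$ be the distribution with density $(pw)^{1-s}(qw)^s/H_s$, and let $\lambda=\log(qw/pw)$. Since $0<s<1$, $\lambda$ has a finite moment generating function near zero under $\nu$. Let $\tau$ and $v$ be its mean and variance, and put

$$\alpha=p^{\otimes n},\qquad\beta=e^{-n\tau}q^{\otimes n},\qquad W=\sum_i\lambda(y_i)-n\tau .$$

Using Jensen's inequality in the last step,

$$\Omega(\alpha,\beta)=e^{-ns\tau}H_s^n\int\min\{e^{-sW},e^{(1-s)W}\}\,d\nu^{\otimes n}\ge e^{-ns\tau}H_s^n\int e^{-|W|}\,d\nu^{\otimes n}\ge e^{-ns\tau}H_s^n\,e^{-\sqrt{nv}}.$$

Since $\min(a,b)\le a^{1-s}b^s$, we also have $\tilde\Omega(\alpha,\beta)\le e^{-ns\tau}\tilde H_s^n$.

Put $M=1+e^{-n\tau}$. Let $X$ have law $(\alpha+\beta)/M$, let $J\in\{0,1\}$ be the label of the mixture component, and take $\theta=(J,X)$. Then

$$\mathcal E(J)=\frac1M\int\frac{\alpha w\cdot\beta w}{\alpha w+\beta w}\ge\frac{\Omega(\alpha,\beta)}{2M},\qquad\tilde{\mathcal E}(J)\le\frac{\tilde\Omega(\alpha,\beta)}M .$$

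Lemma 2.3 gives $\mathrm{Gap}(K)\ge g_0\mathcal E(J)/(5\,\mathrm{Var}\,J)$, whereas $\mathrm{Gap}(\tilde K)\le\tilde{\mathcal E}(J)/\mathrm{Var}\,J$. Hence

$$\Lambda_n\ge\frac{g_0}{10}\exp\{n\Delta'-\sqrt{nv}\},$$

which proves the lower bound. By (F1), the target $(\alpha+\beta)/M$ on $\mathsf X^n$ gives the same ratio of gaps.

For the upper bound, take any model of size $n$ and finite measures $\alpha,\beta\ll\pi$. Fix $i$ and a value $z$ of the vector (2.10). Weight $\alpha$ and $\beta$ by the conditional density of $z$ given $\theta$, and take their images under $X_i$. For almost every $z$, the resulting measures on $\mathsf X$ are finite and absolutely continuous with respect to $\pi_0$. Apply (2.7) to them and integrate over $z$. This replaces $w$ by $\tilde w$ in coordinate $i$ at the cost of a factor $\kappa_\ell$. After $n$ replacements, (2.5) gives

$$\Omega(\alpha,\beta)\le2^\ell\int\phi_\ell(\alpha w,\beta w)\le2^\ell\kappa_\ell^n\int\phi_\ell(\alpha\tilde w,\beta\tilde w)\le2^\ell\kappa_\ell^n\,\tilde\Omega(\alpha,\beta).$$

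Applying Lemma 2.4 to both schemes, we obtain

$$C_n\le2^{\ell+1}\kappa_\ell^n\qquad\text{for every }\ell>0. \tag{2.13}$$

Let $n\to\infty$ and then $\ell\to\infty$. Under either hypothesis, Lemma 2.5 gives $\limsup_nn^{-1}\log C_n\le\Delta$. The three limits now follow from the lower bound and (2.3).

If $D<\infty$, take $\ell=B^2n^{2/3}$. Since $-\log(1-u)\le2u$ on $[0,\frac12]$, Lemma 2.5(i) gives $\kappa_\ell^n\le\exp\{n\Delta+n^{2/3}\}$. The explicit bound follows from (2.13) and $B\ge1$. □

One consequence is that the efficiency ordering and the norm ordering become equivalent when they are required for all targets, and that even a very weak form of the norm ordering forces both.

**Corollary 2.1.** *If $k$ is Harris ergodic, then the following are equivalent:*

1. *$\Delta=0$;*
2. *$\tilde K\succeq_EK$ in every model;*
3. *$\|\tilde K\|\le\|K\|$ in every model;*
4. *$\liminf_nn^{-1}\log\Lambda_n\le0$.*

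*Proof.* By part (a), statement 1 implies 2 and 3. By (2.3), each of these gives $\Lambda_n\le2$, and hence 4. By part (c), statement 4 implies 1. □

**Remark 2.1.** Harris ergodicity was not used in (a) or in the upper bounds of (c). To recover C&H's theorem, assume (1.1), and draw $\tilde Y\sim\tilde f_Y$, then $Y\sim R(\tilde Y,\cdot)$, and then $X\sim f_{X|Y}(\cdot\,|\,Y)$. The pairs $(X,Y)$ and $(X,\tilde Y)$ have densities $f$ and $\tilde f$. Also, $X$ and $\tilde Y$ are independent given $Y$, and this remains true after reweighting by any function of $X$. Thus $\mathrm E[h\,|\,\tilde Y]=\mathrm E[\mathrm E[h\,|\,Y]\,|\,\tilde Y]$ for every $p\in\mathcal P$, which gives (2.4) and $\Delta=0$. For $p=\pi_0$, the same identity gives $\langle h,\tilde Kh\rangle\le\gamma^2\langle h,Kh\rangle$ on $L_0^2(\pi_0)$, and hence C&H's factor $\gamma^2$. Section 3 shows that $\Delta=0$ does not imply (1.1).

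**Remark 2.2.** The limits in (c) can fail when $\mathsf X$ is infinite and $D=\infty$. Let $x=(j,u)$ with $j\in\{2,3,\dots\}$ and $u=\pm1$, and let $\pi_0$ have full support. Both schemes return a blank with probability $j^{-2}$, which makes $k$ Harris ergodic. Otherwise both reveal $j$. In that case $w$ also reveals $u$ with probability $1-1/j$, while $\tilde w$ reports $u$ with its sign flipped with probability $j^{-2}$.

Suppose that $p$ and $q$ give masses $a$ and $b$ to level $j$. Apart from the common factor $1-j^{-2}$, this level contributes at most

$$j^{-1}a^{1-s}b^s+\sum_up(j,u)^{1-s}q(j,u)^s$$

to $H_s$. By concavity, its contribution to $\tilde H_s$ is at least the second term. It is also at least $2j^{-1}(1-j^{-2})^{1/2}a^{1-s}b^s$, which is no smaller than the first term. The blank contributes equally to both integrals, so $\Delta\le\log2$. Now let $X_1$ be uniform on level $j$, with the other $X_i$ constant. Then $\mathrm{Gap}(K)\ge1/j$ and $\mathrm{Gap}(\tilde K)\le5/j^2$. Hence $\Lambda_n=\infty$ for every $n$.

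**Remark 2.3.** The necessity and sharpness statements concern the worst target. For a particular target, $\tilde K$ may well beat $K$ when $\Delta>0$. All comparisons are per iteration, and ignore the cost of the conditional draws.

### 2.4. A toy example

C&H illustrate their theorem with a two-level normal model. We consider a version with $n$ groups,

$$z_i\,|\,\theta_i,\xi_i\sim N(\theta_i+\xi_i,1),\qquad\xi_i\sim N(0,v),\qquad i=1,\dots,n,$$

where the groups are independent given $\theta$, the $z_i$ are observed and $v>0$ is known. The parameter $\theta$ lies in $[0,d]^n$ and may have any prior density. The non-centered sampler $K$ uses the latent variables $\xi_i$, and the centered sampler $\tilde K$ uses $\theta_i+\xi_i$. Given $\theta$ and the data, $\xi_i$ is normal with mean $v(z_i-\theta_i)/(1+v)$ and variance $v/(1+v)$. After affine changes of the latent variables, which leave the chains unaltered, the two schemes are

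$$w(\cdot\,|\,x)=N(\sqrt t\,x,1),\qquad\tilde w(\cdot\,|\,x)=N(\sqrt{\tilde t}\,x,1),\qquad t=\frac v{1+v},\quad\tilde t=\frac1{v(1+v)}.$$

Take $\pi_0$ to be uniform on $[0,d]$. When $v\ge1$, $\tilde w$ is a garbling of $w$, and centering never hurts. When $v<1$, Theorem 2.1 tells us how much it can hurt.

**Proposition 2.1.** *If $v<1$, then the supremum of $\mathrm{Gap}(K)/\mathrm{Gap}(\tilde K)$ over all prior densities on $[0,d]^n$ is*

$$\exp\Big\{\frac{nd^2(1-v)}{8v}+o(n)\Big\}.$$

*Proof.* The chain $k$ is Harris ergodic, and $D=\tilde td^2/2<\infty$. Every density on $[0,d]^n$ is the posterior under some prior, so the extremal targets in the proof of (c) are available. It remains to show that $\Delta=\delta d^2/8$, where $\delta=\tilde t-t=(1-v)/v$.

Let $w'(\cdot\,|\,x)=N(\sqrt\delta\,x,1)$. By sufficiency, $\tilde w$ has the same Hellinger integrals as a conditionally independent pair drawn from $w$ and $w'$. For distributions $p'$ and $q'$ on $[0,d]$, the joint concavity of $a^{1-s}b^s$ gives

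$$\int(p'w')^{1-s}(q'w')^s\ge\iint e^{-s(1-s)\delta(x-x')^2/2}\,p'(dx)\,q'(dx')\ge e^{-\delta d^2/8}.$$

Apply this to the posteriors of $p$ and $q$ given $Y=y$, multiply by $(pw)^{1-s}(qw)^s$, and integrate over $y$. This gives $\tilde H_s\ge e^{-\delta d^2/8}H_s$. Equality is approached when $s=\frac12$ and $p$ and $q$ concentrate at $0$ and $d$. □

## 3. Comparing two samplers for the Ising model

Let $\mathsf X=\{-1,1\}$, with $\pi_0$ uniform. Fix $r\in(0,1)$, and let $w$ reveal $x$ with probability $r$ and return a blank otherwise. For a target on $\{-1,1\}^n$, the chain $K$ is then a block Gibbs sampler. It keeps each spin with probability $r$ and redraws the others jointly from their conditional distribution. Let $\tilde w(\cdot\,|\,x)=N(\sqrt t\,x,1)$ with $t>0$.

Now consider the Ising model

$$\pi(x)\propto\exp\{\tfrac12x^TAx+c^Tx\},$$

where $A$ is symmetric with eigenvalues in $[0,t]$. The Gaussian auxiliary variable sampler (see Martens and Sutskever, 2010) is the DA algorithm with latent vector $Y'\sim N(A^{1/2}x,I)$. Its appeal is that the spins are independent given $Y'$, whereas the block sampler must draw exactly from a smaller Ising model at each step.

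Let $G$ be standard normal and put $b=|\tanh(t+\sqrt t\,G)|$. The threshold $\mathrm Eb^2$ below is the contraction coefficient of the binary Gaussian channel, whose connection with the less noisy order is due to Polyanskiy and Wu (2017).

**Proposition 3.1.**

*(i) If $r\ge\mathrm Eb^2$, then, for every Ising model as above, the Gaussian auxiliary variable sampler is at least as good as the block Gibbs sampler in both efficiency and operator norm.*

*(ii) If $r<\mathrm Eb^2$, then $\Delta>0$. So there are targets on $\{-1,1\}^n$, not necessarily of Ising form, on which $K$ has a gap bounded away from zero and $\tilde K$ has an exponentially small gap.*

*(iii) Condition (1.1) fails for these schemes whenever $r<\mathrm Eb$.*

*Proof.* It suffices to check (2.4) for $h(x)=x$. If $p$ has mean $\mu$, then $\mathrm{Var}\,\mathrm E[X\,|\,Y]=r(1-\mu^2)$. Under $\tilde w$, the magnitude $|\tilde Y|$ is independent of $X$, and $\tanh(\sqrt t\,|\tilde Y|)$ has the law of $b$, so we identify the two. Given $b$ and $X$, the sign of $\tilde Y$ has mean $bX$. Regressing $X$ on this sign gives

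$$\mathrm{Var}\,\mathrm E[X\,|\,\tilde Y]=\mathrm E\,\frac{b^2(1-\mu^2)^2}{1-b^2\mu^2}\le(1-\mu^2)\,\mathrm Eb^2,$$

with equality at $\mu=0$. By Lemma 2.1, $\Delta=0$ if and only if $r\ge\mathrm Eb^2$. Since $k$ is Harris ergodic, Theorem 2.1(b) gives (ii).

For (i), Theorem 2.1(a) gives $\tilde{\mathcal E}\ge\mathcal E$. The vector $Y'$ can be generated from $\tilde Y$ as

$$Y'=t^{-1/2}A^{1/2}\tilde Y+(I-A/t)^{1/2}G',$$

where $G'$ is an independent standard normal vector. Hence $\mathrm E\,\mathrm{Var}(h\,|\,Y')\ge\tilde{\mathcal E}(h)\ge\mathcal E(h)$, and both orderings follow.

For (iii), suppose that (1.1) holds. Under $\pi_0$, the identity in Remark 2.1 and Jensen's inequality give $\mathrm Eb=\mathrm E\big|\mathrm E[X\,|\,\tilde Y]\big|\le\mathrm E\big|\mathrm E[X\,|\,Y]\big|=r$. □

Since $0<b<1$ almost surely, the range $\mathrm Eb^2\le r<\mathrm Eb$ is nonempty for every $t$. In this range the two schemes are ordered for all targets, although C&H's condition fails. The difference is greatest, in relative terms, for weak interactions: as $t\to0$, we have $\mathrm Eb^2\sim t$, while $\mathrm Eb\sim\sqrt{2t/\pi}$.
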